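# Online Conformal Selection with Accept-to-Reject Changes for Drifting and Dependent Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Many screening pipelines choose candidates from a stream and cannot take a choice back. The OCS-ARC procedure of Liu et al. (2025) makes such choices with false discovery rate (FDR) control at every timestep, provided that the stream and the calibration data are i.i.d. or exchangeable. Its guarantee can fail under dependence, and under distribution shift even if the correct likelihood ratio is supplied. We propose *annealed OCS-ARC*, whose selections are irreversible and whose FDR is at most the nominal level in finite samples under much weaker assumptions. Every candidate may have its own partly known distribution shift, be scored by its own model, and depend arbitrarily on up to $\Delta$ other candidates. OCS-ARC and its i.i.d. guarantee are a special case. For regular problems with $n$ calibration points and known likelihood ratios bounded by $\Gamma$, the loss of power at time $t$ against an oracle is $O(\delta\log(1/\delta))$, where $\delta=\Gamma/n+(\Delta+1)/t$. We also prove that no valid procedure can avoid a loss of order $\Gamma/n$.

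## 1 Introduction

Conformal selection (Jin and Candès, 2023a) turns the predictions of a black-box model into a shortlist with FDR control. Liu et al. (2025) brought it to the online *Accept-to-Reject Changes* (ARC) setting, in which a waiting candidate may be selected later but a selection is never withdrawn. Their main theorem states that OCS-ARC controls the FDR at each timestep for i.i.d. data, and they extend it to exchangeable data. They point out that distribution shift is not covered. Yet real streams are rarely exchangeable:

- In drug discovery, a campaign moves through chemical space, and compounds made in one batch have related outcomes.
- In recruitment, the applicant pool changes with the season, and different openings are screened by different models.

Existing remedies address parts of this problem. Weighted conformal $p$-values account for a shift (Tibshirani et al., 2019), but the Benjamini–Hochberg (BH) procedure applied to them controls the FDR only approximately (Lim, 2026). The exact methods of Jin and Candès (2023b) and Lee and Ren (2024) are offline. So are the methods of Nguyen and Fithian (2025) for a known dependency graph.

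The closest online results are those of Xu and Ramdas (2024) and Sun et al. (2026), who handle a known covariate shift through e-values. E-values tolerate arbitrary dependence. However, these methods commit to a cutoff when a candidate arrives, and a candidate who misses it cannot be recovered. They do not reduce to OCS-ARC, and we know of no result showing that they attain its oracle power.

In this work, we obtain validity and oracle power together. Our procedure starts from a pessimistic version of the online BH count and removes the pessimism in a random number of small steps. We prove that it is an ARC procedure (Theorem 4) and that it controls the FDR under drift, local dependence and changing models (Theorem 5). We then bound its loss of power (Theorem 10) and show that the dependence on the calibration size is optimal up to a logarithm (Theorem 11). The loss is of order nearly $1/n$, well below the $1/\sqrt n$ width of a confidence band for the $p$-values.

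## 2 Preliminary

**Problem setup.** Write $Z_i=(X_i,Y_i)$ and $[t]=\{1,\dots,t\}$. The calibration points $Z_1,\dots,Z_n$ are available in advance. At timestep $t$ we see $X_{n+t}$ and a predefined threshold $c_t$. No test response is ever revealed. Candidate $j$ is *null* if $Y_{n+j}\le c_j$, and $\mathcal H_t^0$ is the set of nulls in $[t]$. For a selection set $\mathcal R_t\subseteq[t]$, let

$$
\mathrm{FDR}_t=\mathbb E\left[\frac{|\mathcal R_t\cap\mathcal H_t^0|}{|\mathcal R_t|\vee1}\right],\qquad
\mathrm{TD}_t=\frac{\mathbb E|\mathcal R_t\setminus\mathcal H_t^0|}{t}.
$$

We measure power by $\mathrm{TD}_t$, the expected number of true discoveries per candidate.

**Definition 1** (Fischer et al., 2024). A procedure is an *ARC procedure* if $\mathcal R_t$ uses only information available at time $t$ and $\mathcal R_1\subseteq\mathcal R_2\subseteq\cdots$.

**OCS-ARC.** Fix $q\in(0,1)$ and $\gamma_j\ge0$ with $\sum_j\gamma_j\le1$. OCS-ARC computes conformal $p$-values from a *monotone* score $V(x,y)$, meaning one that is nondecreasing in $y$. It then applies online BH (Fischer et al., 2024):

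$$
k_t^*=\max\{k\ge0:\#\{j\le t:p_j\le q\gamma_jk\}\ge k\},\qquad
\mathcal R_t=\{j\le t:p_j\le q\gamma_jk_t^*\}.
$$

**Drifting and dependent streams.** We allow a separate monotone score $V_t$ for each candidate. The scores are fixed in advance or trained on independent data. We replace the i.i.d. assumption with the following one.

**Assumption 2.** The calibration points are i.i.d. from an unknown law $P$ and independent of the stream.

1. *Drift.* The law of $Z_{n+t}$ has a density with respect to $P$ proportional to some $w_t\in\mathcal W_t$. Here $\mathcal W_t$ is a known, uniformly bounded class of nonnegative functions, each satisfying $w(x,y)=w(x,c_t)$ for $y\le c_t$.
2. *Dependence.* There is a graph on the candidates, of maximum degree at most $\Delta$, such that any two disjoint sets of candidates with no edge between them are independent.

The user needs $\Delta$ and $\mathcal W_t$, but neither the graph nor $w_t$. The classes cover covariate shift, changes in the prevalence of nulls, and sensitivity models in which the ratio is only known to lie between two bounds. The shifts at different times need not be related. Suprema and infima over $\mathcal W_t$ are assumed measurable.

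**Example 3.** Take $q=0.1$, $\gamma_1=\gamma_2=1/2$, and two null candidates with uniform $p$-values, as arise in the limit $n\to\infty$. Couple them so that they fall in $(0.05,0.1]$ together but never both fall in $[0,0.05]$. Then OCS-ARC has $\mathrm{FDR}_2=0.15$ (Hommel, 1983). For independent candidates under a known covariate shift, Lim (2026) gives examples in which BH on weighted $p$-values has FDR above $q$. Each part of Assumption 2 therefore requires a change to the procedure.

## 3 Method

Annealed OCS-ARC has three steps:

1. **Calibration:** compute a weighted conformal $p$-value for each arrival.
2. **Inflation:** for each $r\ge0$, inflate it enough to absorb the replacement of $r$ calibration points.
3. **Annealing:** run online BH at a random inflation level $L$. Then lower the level to zero, updating the selection count exactly once at each level.

**Calibration.** Let $\hat V_t=V_t(X_{n+t},c_t)$, and let $U_t$ be independent uniform variables on $[0,1]$. Put $g_t(z)=\mathbb 1\{V_t(z)<\hat V_t\}+U_t\mathbb 1\{V_t(z)=\hat V_t\}$ and

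$$
p_t=\sup_{w\in\mathcal W_t}\frac{\sum_{i=1}^nw(Z_i)g_t(Z_i)+U_t\,w(X_{n+t},c_t)}{\sum_{i=1}^nw(Z_i)+w(X_{n+t},c_t)}.\tag{1}
$$

A ratio in (1) with zero denominator is read as 1. Let $W_t$ be the infimum of the denominators.

**Inflation.** Set

$$
d_t=\begin{cases}\sup_{w\in\mathcal W_t}(\sup w-\inf w)&\text{if all candidates share one score,}\\ \sup_{w\in\mathcal W_t}\sup w&\text{otherwise.}\end{cases}
$$

For a parameter $\rho\in(0,1)$ and integers $r\ge0$, define

$$
p_t^{(r)}=\left(p_t+\frac{rd_t}{(W_t-rd_t)_+}\right)^{1-\rho},\qquad
N_t^{(r)}(k)=\Big(\#\{j\le t:p_j^{(r)}\le q\gamma_jk\}-r\Delta\Big)_+ .\tag{2}
$$

In (2), $0/0=0$ and $a/0=\infty$ for $a>0$.

---

**Algorithm 1: Annealed OCS-ARC**

**Require:** calibration data, $q$, $\rho$, $\Delta$, and the sequences $\gamma_t,c_t,V_t,\mathcal W_t$.

1. Draw one depth $L$, independently of everything else, with $\mathbb P(L=\ell)=\rho(1-\rho)^\ell$ for $\ell=0,1,\dots$
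2. **For** $t=1,2,\dots$:
   - Compute $p_t^{(0)},\dots,p_t^{(L)}$ from (1) and (2).
   - Set $k_t^{(L+1)}=\max\{k\in\{0,\dots,t\}:N_t^{(L)}(k)\ge k\}$.
   - For $r=L,L-1,\dots,0$, set $k_t^{(r)}=N_t^{(r)}(k_t^{(r+1)})$.
   - Output $\mathcal R_t=\{j\le t:p_j^{(0)}\le q\gamma_jk_t^{(1)}\}$.

---

Beyond computing the $p$-values, a timestep takes $O(t\log t+Lt)$ operations.

**Theoretical guarantee.** We first show that selections are irreversible.

**Theorem 4.** *Algorithm 1 is an ARC procedure.*

The proof is in Appendix A.1. Our main result is the following.

**Theorem 5.** *Suppose that Assumption 2 holds and that the scores $V_t$ are monotone. For every $q,\rho\in(0,1)$ and every timestep $t$, Algorithm 1 satisfies*

$$
\mathrm{FDR}_t\le q\sum_{j\le t}\gamma_j\le q.
$$

*If $\Delta=0$ and all $d_t=0$, the same holds with $\rho=0$ and $L=0$.*

The proof is in Appendix A.2.

**Remark 6.** With one score, $\mathcal W_t=\{1\}$ and $\Delta=\rho=L=0$, Algorithm 1 is exactly OCS-ARC. Theorem 5 thus contains Theorem 6 of Liu et al. (2025).

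**Remark 7.** The analysis of OCS-ARC rests on positive dependence: exchanging a candidate for a calibration point with a lower score can only lower the other $p$-values. Under Assumption 2 this is false. However, the harm done by an exchange is covered by one level of annealing. Its cost then telescopes under the geometric law of $L$, and the exponent $1-\rho$ pays for it exactly.

Several ingredients have precedents. Worst-case weights appear in Jin, Ren and Candès (2023). Iterative updates of a rejection count are used by Fithian and Lei (2022) and Nguyen and Fithian (2025). Integrating a bound over the range of a $p$-value underlies the corrections of Benjamini and Yekutieli (2001) and Blanchard and Roquain (2008), which Xu and Ramdas (2023) improve by randomization. Bounding the effect of $r$ replacements, and adding noise to such a distance, are ideas from differential privacy (Nissim et al., 2007; Dwork and Lei, 2009).

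**Remark 8.** A known but unbounded ratio $w_t$ can also be handled. Fix $B>0$, use $\mathcal W_t=\{w_t\wedge B\}$, and set all $p_t^{(r)}=\infty$ when $w_t(X_{n+t},c_t)>B$. Theorem 5 remains valid, as shown at the end of Appendix A.2.

**Extension to multivariate responses.** The proof uses only two properties of a null candidate: $V_t(Z_{n+t})\le\hat V_t$, and its weight is determined by its features. Theorems 4 and 5 therefore also hold for a multivariate target region with regionally monotone scores (Bai et al., 2025). The weights must then be constant in $y$ outside the region, and that constant replaces $w(x,c_t)$ in (1).

## 4 Power Analysis

**Setup.** Fix $t$. Suppose that the ratios are known, so that $\mathcal W_j=\{w_j\}$ with $\mathbb E_Pw_j=1$ and $w_j\le\Gamma$. Suppose also that the distribution function $F_j$ of $V_j(Z_{n+j})$ is continuous. An oracle that knows $F_j$ would use the $p$-value $\pi_j=F_j(\hat V_j)$. Put $a_j=qt\gamma_j$ and

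$$
\Psi_j(u)=\mathbb P(\pi_j\le u),\qquad
\Phi_j(u)=\mathbb P(\pi_j\le u,\ Y_{n+j}>c_j),\qquad
G(x)=\frac1t\sum_{j\le t}\Psi_j(a_jx).
$$

The population version of OCS-ARC selects $j$ when $\pi_j\le a_jx^*$, where $x^*$ is the largest solution of $G(x)=x$. Its power is

$$
\mathrm{TD}_t^*=\frac1t\sum_{j\le t}\Phi_j(a_jx^*).
$$

**Assumption 9.** For some $\beta\in(0,1)$, with $J=[x^*-\beta,x^*+\beta]$:

1. $x^*\ge2\beta$, and for every $j\le t$ we have $a_j\ge\beta$ and $a_jJ\subset(0,1)$.
2. On $a_jJ$, the functions $\Psi_j$ and $\Phi_j$ have first and second derivatives bounded in absolute value by $1/\beta$.
3. $G'\le1-\beta$ on $J$, and $G(x)\le x-\beta^2$ for $x\ge x^*+\beta$.

This says that $G$ crosses the diagonal smoothly and transversally. The condition on $a_j$ accommodates $\gamma_j=1/T$ for $j\le T$, and geometric sequences with decay time $T$, when $t$ is of order $T$.

**Results.** The price of the wider guarantee is small.

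**Theorem 10.** *Suppose that Assumptions 2 and 9 hold, and let $\delta=\Gamma/n+(\Delta+1)/t\le1/2$. There are constants $C_0$ and $C$, depending only on $\beta$, such that for $C_0\delta\log(1/\delta)\le\rho<1$, Algorithm 1 satisfies*

$$
\mathrm{TD}_t\ge\mathrm{TD}_t^*-C\rho.
$$

The proof is in Appendix A.3. The smallest permitted $\rho$ gives a loss of $O(\delta\log(1/\delta))$. If $\beta$ is unknown, $\rho=\delta\log^2(1/\delta)$ is permitted for all sufficiently small $\delta$. The next theorem shows that the term $\Gamma/n$ is necessary, even offline and with a single known shift.

**Theorem 11.** *Let $q\le1/5$, $1\le\Gamma\le n$, and $\gamma_j=1/t$ for $j\le t$. There are two problems with i.i.d. streams, the same score and the same known ratio $w\le\Gamma$, both satisfying Assumption 9 with $\beta$ depending only on $q$, for which the following holds. Every selection rule with $\mathrm{FDR}_t\le q$ in both problems satisfies, in at least one of them,*

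$$
\mathrm{TD}_t\le\mathrm{TD}_t^*-\frac{q^4\Gamma}{128\,n}+\frac3{\sqrt t}.
$$

The proof is in Appendix A.4. For long streams, the two bounds match up to a factor of order $\log(n/\Gamma)$.

## 5 Conclusion

Irreversible conformal selection with finite-sample FDR control and nearly oracle power does not need an identically distributed stream, an independent stream, or a single model. One randomized modification of OCS-ARC relaxes all three requirements.

**Limitations.** The classes $\mathcal W_t$ and the bound $\Delta$ must be correct, and the stream must be independent of the calibration data. The procedure inherits the summable sequence $\gamma_t$ from OCS-ARC. The power bound assumes known ratios and regularity, and we do not show that its logarithm or its term $(\Delta+1)/t$ is necessary. We report no experiments.

## Appendix A: Omitted Proofs

### A.1 Proof of Theorem 4

The depth $L$ and the numbers $p_j^{(r)}$ never change once computed. Hence $N_{t+1}^{(r)}\ge N_t^{(r)}$, and so $k_{t+1}^{(L+1)}\ge k_t^{(L+1)}$. Each $N_t^{(r)}$ is nondecreasing in $k$, so downward induction gives $k_{t+1}^{(r)}\ge k_t^{(r)}$ for all $r$. The case $r=1$ gives $\mathcal R_t\subseteq\mathcal R_{t+1}$. ∎

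### A.2 Proof of Theorem 5

Fix $t$ and drop it from the notation. Write $\mathcal R[\ell]$ for the output when $L=\ell$. We begin with two deterministic lemmas.

**Lemma A.1.**

(a) *At depth $\ell$, we have $k^{(\ell+1)}=k^{(\ell)}\le\dots\le k^{(0)}=|\mathcal R[\ell]|$.*

(b) *$\mathcal R[\ell+1]\subseteq\mathcal R[\ell]$.*

(c) *Suppose that a second data set has counting functions with $\tilde N^{(r+1)}\le N^{(r)}$ for all $r$. Let $\tilde k^{(r)}$ be its counts at depth $\ell+1$. Then $|\mathcal R[\ell]|\ge\tilde k^{(1)}$.*

*Proof.* (a) By definition, $k^{(\ell)}\ge k^{(\ell+1)}$. Applying $N^{(\ell)}$ gives $N^{(\ell)}(k^{(\ell)})\ge k^{(\ell)}$, so maximality forces $k^{(\ell)}=k^{(\ell+1)}$. Since $N^{(r)}\ge N^{(r+1)}$, induction gives

$$
k^{(r)}=N^{(r)}(k^{(r+1)})\ge N^{(r+1)}(k^{(r+2)})=k^{(r+1)}.
$$

Finally, $k^{(0)}=N^{(0)}(k^{(1)})=|\mathcal R[\ell]|$.

(b) At depth $\ell+1$, part (a) shows that $k^{(\ell+1)}$ is the largest $k$ with $N^{(\ell+1)}(k)\ge k$. This is at most the value of $k^{(\ell+1)}$ at depth $\ell$. Both runs then apply the same nondecreasing maps.

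(c) The starting values satisfy $k^{(\ell+1)}\ge\tilde k^{(\ell+2)}$. Downward induction gives $k^{(r)}\ge\tilde k^{(r+1)}$. Take $r=0$. ∎

**Lemma A.2.** *Fix the features of candidate $l$ and the variable $U_l$. Let the calibration set $\mathcal D$ be obtained from $\tilde{\mathcal D}$ by replacing one point $z$ with $z'$. If all candidates share a score $V$, assume that $V(z')\ge V(z)$. Then $p_l^{(r)}\le\tilde p_l^{(r+1)}$ for every $r\ge0$, where tildes refer to $\tilde{\mathcal D}$.*

*Proof.* Drop the index $l$. If $d=0$, the score is shared and the weights are constant. Then $g(z')\le g(z)$ gives $p\le\tilde p$. If $d>0$ and $\tilde W\le(r+1)d$, the right side is infinite. In the remaining case, $W\ge\tilde W-d>rd$.

Fix a weight $w$. Let $A\le S$ be the numerator and denominator of (1) without the replaced point, and put $u=w(z)$ and $v=w(z')$. The two ratios are

$$
p_w=\frac{A+vg(z')}{S+v},\qquad \tilde p_w=\frac{A+ug(z)}{S+u}.
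$$

With a shared score, $g(z')\le g(z)$, and therefore

$$
p_w-\tilde p_w\le\frac{(v-u)(g(z)-\tilde p_w)}{S+v}\le\frac dW.
$$

Otherwise $u,v\le d$, so $p_w\le(A+d)/(S+d)$ and $\tilde p_w\ge A/(S+d)$. The difference is again at most $d/W$. Taking suprema over $w$, we obtain

$$
p+\frac{rd}{W-rd}\le\tilde p+\frac{(r+1)d}{W-rd}\le\tilde p+\frac{(r+1)d}{\tilde W-(r+1)d}.\qquad∎
$$

We now fix $j\le t$ and show that its contribution to the FDR is at most $q\gamma_j$.

**Step 1: Conditioning.** Condition on the multiset $\{z_1,\dots,z_{n+1}\}$ formed by the calibration points and $Z_{n+j}$. Condition also on $(Z_{n+l},U_l)$ for every $l\in[t]\setminus\{j\}$ not adjacent to $j$. Call this information $\mathcal G$.

The calibration set, $Z_{n+j}$ and the collection of non-neighbors are mutually independent. Bayes' rule therefore lets us write $Z_{n+j}=z_I$, where

$$
\mathbb P(I=i\mid\mathcal G)=\frac{w_j(z_i)}{\sum_hw_j(z_h)}=:\nu_i.
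$$

This is the weighted exchangeability of Tibshirani et al. (2019). Define the randomized rank

$$
p^*=\sum_i\nu_i\big(\mathbb 1\{V_j(z_i)<V_j(z_I)\}+U_j\mathbb 1\{V_j(z_i)=V_j(z_I)\}\big).\tag{3}
$$

It is uniform on $[0,1]$ given $\mathcal G$ and $L$.

A *configuration* $\omega$ is a choice of $I$, of $U_j$, and of the pairs $(Z_{n+l},U_l)$ for the neighbors of $j$. Given $\mathcal G$, it determines each output $\mathcal R[\ell](\omega)$. Call $\omega$ *null* if $j$ is null in it.

In a null configuration, $\hat V_j\ge V_j(z_I)$, and $w(X_{n+j},c_j)=w(z_I)$ for every $w\in\mathcal W_j$. Consequently,

$$
p_j(\omega)\ge p^*(\omega),\qquad W_j(\omega)=\inf_{w\in\mathcal W_j}\sum_iw(z_i).\tag{4}
$$

In particular, $W_j$ is the same in all null configurations. With $\sup\emptyset=0$, let

$$
m_\ell=\sup\{p^*(\omega):\omega\text{ is null and }j\in\mathcal R[\ell](\omega)\}.
$$

By Lemma A.1(b), $1\ge m_0\ge m_1\ge\cdots$.

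**Step 2: A lower bound on the number of selections.** We claim that if $\omega$ is null and $j\in\mathcal R[\ell](\omega)$, then

$$
q\gamma_j\,|\mathcal R[\ell](\omega)|\ge\max\{p^*(\omega),m_{\ell+1}\}^{1-\rho}.\tag{5}
$$

By Lemma A.1(a) and (4), the left side is at least $p_j(\omega)^{1-\rho}\ge p^*(\omega)^{1-\rho}$. Now take any null $\omega'$ with $j\in\mathcal R[\ell+1](\omega')$. It remains to show that the left side is at least $p^*(\omega')^{1-\rho}$. This is immediate if $p_j(\omega)\ge p^*(\omega')$. Otherwise,

$$
p^*(\omega)\le p_j(\omega)<p^*(\omega')\le p_j(\omega').\tag{6}
$$

Let $I$ and $I'$ be the indices in $\omega$ and $\omega'$. By (3) and (6), $V_j(z_I)\le V_j(z_{I'})$. The calibration set of $\omega$ either equals that of $\omega'$ or arises from it by replacing $z_I$ with $z_{I'}$. Lemma A.2 thus gives

$$
p_l^{(r)}(\omega)\le p_l^{(r+1)}(\omega')\quad\text{for all }r
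$$

for every non-neighbor $l\ne j$. The same inequality holds for $l=j$, by (4) and (6). It can fail only for the at most $\Delta$ neighbors, and the term $r\Delta$ in (2) absorbs them. Hence $N_\omega^{(r)}\ge N_{\omega'}^{(r+1)}$ for all $r$.

Let $\tilde k^{(1)}$ be the count of $\omega'$ at depth $\ell+1$. Since $j$ is selected in that run, Lemma A.1(c) gives

$$
q\gamma_j|\mathcal R[\ell](\omega)|\ge q\gamma_j\tilde k^{(1)}\ge p_j(\omega')^{1-\rho}\ge p^*(\omega')^{1-\rho}.
$$

This proves (5).

**Step 3: Telescoping.** If $j$ is null and selected at depth $\ell$, then $p^*\le m_\ell$. By (5) and the uniformity of $p^*$,

$$
\mathbb E\left[\frac{\mathbb 1\{j\in\mathcal R\cap\mathcal H^0\}}{|\mathcal R|\vee1}\,\middle|\,\mathcal G,L=\ell\right]
\le q\gamma_j\int_0^{m_\ell}\max\{u,m_{\ell+1}\}^{\rho-1}\,du
=q\gamma_j\,\frac{m_\ell^\rho-(1-\rho)m_{\ell+1}^\rho}{\rho}.
$$

Averaging over $L$ bounds the conditional contribution of $j$ by

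$$
q\gamma_j\sum_{\ell\ge0}\Big[(1-\rho)^\ell m_\ell^\rho-(1-\rho)^{\ell+1}m_{\ell+1}^\rho\Big]=q\gamma_jm_0^\rho\le q\gamma_j.
$$

Taking expectations and summing over $j$ proves the first assertion.

If $\Delta=0$ and all $d_t=0$, the output does not depend on the depth, so $m_1=m_0$. Steps 1 and 2 also hold for $\rho=0$, and the integral with $\ell=0$ is then at most 1. This proves the second assertion. ∎

*Proof of Remark 8.* Define $\nu_i$ and $p^*$ using $w_j\wedge B$. Only null configurations with $w_j(z_I)\le B$ contribute, and each such value $i$ of $I$ has conditional probability at most $\nu_i$. Restricted to these configurations, $p^*$ therefore has density at most 1, which suffices for Step 3. Whether another candidate is excluded does not depend on the calibration set, so Step 2 is unchanged. ∎

### A.3 Proof of Theorem 10

Constants $C,c,c'$, and those implied by $O(\cdot)$, depend only on $\beta$. The value of $C$ may change from line to line. We take $C_0\ge4$, so that $\delta\le\rho$ and $e^{-\rho/\delta}\le\rho^4$. We may assume that $\rho$ is below a small constant, since the result is otherwise trivial. Note that $\beta\le a_j\le1/(3\beta)$. Put

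$$
\varepsilon(h)=\sqrt{\rho h}+\rho,\qquad\lambda=1-\beta/2,\qquad J'=[x^*-\beta/2,\,x^*+\beta/2].
$$

We use Bernstein's inequality in the following form.

**(B)** An average of $n$ independent variables in $[0,\Gamma]$ differs from its mean $\mu$ by at most $C\varepsilon(\mu)$, except with probability at most $2\rho^4$. The same holds for an average of $t$ indicators whose dependency graph has degree at most $\Delta$.

For the second statement, color the graph with $\Delta+1$ colors and apply Hölder's inequality across the color classes (Janson, 2004). This gives the usual Bernstein bound on the moment generating function for independent variables in $[0,\Delta+1]$.

**Step 1: The calibration set.** Let $S_j=\sum_iw_j(Z_i)$ and

$$
H_j(u)=\frac1{S_j}\sum_{i\le n}w_j(Z_i)\mathbb 1\{F_j(V_j(Z_i))\le u\},
$$

with $H_j(u)=u$ if $S_j=0$. Each summand has mean $u$. Call $j$ *good* if $S_j\ge n/2$ and

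$$
|H_j(v)-H_j(u)-(v-u)|\le C\varepsilon(v-u)\qquad(0\le u\le v\le1).\tag{7}
$$

Apply (B) to the $O(\rho^{-2})$ intervals with endpoints in a grid of mesh at most $\rho$, including $[0,1]$. By monotonicity, $j$ is good except with probability $C\rho^2$. By Markov's inequality, at most $\rho t$ indices are bad, except with probability $C\rho$.

Almost surely, no calibration point of positive weight has $F_j(V_j(Z_i))\in\{0,\pi_j\}$. Hence $H_j(0)=0$, and for good $j$,

$$
|p_j-H_j(\pi_j)|\le\Gamma/S_j\le2\delta.\tag{8}
$$

Let $A_j(x)=\sup\{u\in[0,1]:H_j(u)\le a_jx\}$. For good $j$, the jumps of $H_j$ are at most $C\rho$, so $H_j(A_j(x))=a_jx+O(\rho)$ on $J'$. Substituting into (7) gives, for $x\le y$ in $J'$,

$$
|A_j(x)-a_jx|\le C\sqrt\rho,\qquad|A_j(y)-A_j(x)-a_j(y-x)|\le C\varepsilon(y-x).\tag{9}
$$

In particular, $A_j(x)$ lies in the interior of $a_jJ$, where $\pi_j$ has no atoms.

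**Step 2: The empirical fixed point.** Define

$$
\hat G(x)=\frac1t\sum_{j\le t}\mathbb 1\{H_j(\pi_j)\le a_jx\}.
$$

Condition on a calibration set with at most $\rho t$ bad indices, and let $\bar G$ be the conditional mean of $\hat G$. For good $j$ and $x\in J'$, the $j$th indicator has mean $\Psi_j(A_j(x))$. By (9) and Assumption 9, for $x\le y$ in $J'$,

$$
|\bar G(x)-G(x)|\le C\sqrt\rho,\qquad\bar G(y)-\bar G(x)\le(1-\beta)(y-x)+C\varepsilon(y-x).
$$

For $x\ge x^*+\beta/2$, (7) gives

$$
\bar G(x)\le G(x+C\sqrt\rho)+\rho\le x-\beta^2/2+C\sqrt\rho.
$$

Apply (B) to the values and increments of $\hat G$ on a grid of $[0,2]$ that has $O(1/\rho)$ points, has mesh at most $\rho$, and contains the endpoints of $J'$. Use monotonicity and the bound $C\varepsilon(h)\le\beta h/2+O(\rho)$. We obtain an event $\mathcal E$, of probability at least $1-C\rho$, on which at most $\rho t$ indices are bad and

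$$
\begin{aligned}
|\hat G(x)-G(x)|&\le C\sqrt\rho&&(x\in J'),\\
\hat G(y)-\hat G(x)&\le\lambda(y-x)+C\rho&&(x\le y\text{ in }J'),\\
\hat G(x)&\le x-\beta^2/4&&(x\ge x^*+\beta/2).
\end{aligned}\tag{10}
$$

For a nondecreasing $f$ with values in $\{0,1/t,\dots,1\}$, let $\operatorname{fix}(f)=\max\{x\in[0,1]:f(x)\ge x\}$. This is the largest fixed point of $f$. Put $\hat x=\operatorname{fix}(\hat G)$. On $\mathcal E$, (10) and $G'\le1-\beta$ imply

$$
|\hat x-x^*|\le C\sqrt\rho,\qquad|\hat G(x)-\hat x|\le\lambda|x-\hat x|+C\rho\quad(x\in J').\tag{11}
$$

This fixed point is stable. On $\mathcal E$, for $\rho\le e\le c$,

$$
\begin{aligned}
f\le\hat G(\cdot+e)+e\ &\Longrightarrow\ \operatorname{fix}(f)\le\hat x+Ce,\\
f\ge\hat G(\cdot-e)-e\ &\Longrightarrow\ \operatorname{fix}(f)\ge\hat x-Ce.
\end{aligned}\tag{12}
$$

For the first line, $y=\operatorname{fix}(f)+e$ satisfies $\hat G(y)\ge y-2e$, so $y<x^*+\beta/2$ by (10). If $y>\hat x$, then (11) gives $(1-\lambda)(y-\hat x)\le Ce$. For the second line, (11) gives

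$$
f(\hat x-Ke)\ge\hat x-\lambda(K+1)e-Ce\ge\hat x-Ke
$$

for a large constant $K$. The argument $\hat x-(K+1)e$ lies in $J'$ if $c$ is small.

**Step 3: Annealing tracks the fixed point.** Suppose that $j$ is good and $r\delta\le1/4$. Then $W_j\ge n/2$ and $d_j\le\Gamma$, so the offset in (2) is at most $4r\delta$. Since $u^{1-\rho}\le u+\rho$ for $u\ge0$, (8) yields

$$
p_j^{(r)}\le H_j(\pi_j)+3\rho+4r\delta.\tag{13}
$$

Hence on $\mathcal E$, with $e_r=C(\rho+r\delta)$,

$$
N_t^{(r)}(tx)/t\ge\hat G(x-e_r)-e_r.
$$

Choose a small $c'$ and then take $C_0\ge1/c'$, so that $\mathbb P(L\delta>c')\le e^{-c'\rho/\delta}\le\rho$. Work on $\mathcal E\cap\{L\delta\le c'\}$, and put $D_r=(\hat x-k_t^{(r)}/t)_+$.

By (12) and Lemma A.1(a), $D_r\le D_{L+1}\le Ce_L$. Thus $\hat x-D_{r+1}-e_r\in J'$ for $r\le L$, and (11) gives

$$
k_t^{(r)}/t\ge\hat G(\hat x-D_{r+1}-e_r)-e_r\ge\hat x-\lambda D_{r+1}-Ce_r.
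$$

Therefore $D_r\le\lambda D_{r+1}+Ce_r$, and

$$
D_1\le C\lambda^Le_L+C\sum_{r=1}^L\lambda^{r-1}e_r\le C\rho.
$$

Together with (13) at $r=0$, this shows that for every $j\le t$,

$$
\mathbb P(j\in\mathcal R_t\setminus\mathcal H_t^0)\ge\mathbb P\big(H_j(\pi_j)\le a_j(\hat x-C\rho),\ Y_{n+j}>c_j\big)-C\rho.\tag{14}
$$

**Step 4: The fluctuations of order $\sqrt\rho$ cancel in expectation.** We use two stability arguments, in the spirit of Bousquet and Elisseeff (2002). Fix $j$. The event $\mathcal E_j=\mathcal E\cap\{j\text{ is good}\}$ has probability $1-O(\rho)$.

First, delete from $\hat G$ the terms of $j$ and its neighbors, and let $\tilde x$ be the largest fixed point of the result. By (12), $\tilde x=\hat x+O(\rho)$ on $\mathcal E$. The point $Z_{n+j}$ is independent of the pair formed by $\tilde x$ and the calibration set. For a deterministic $s=O(\rho)$, bracket $\hat x+s$ between $\tilde x\pm C\rho$ and condition on that pair. On $\mathcal E_j$, the resulting conditional probabilities are $\Psi_j(A_j(\tilde x\pm C\rho))$. By (9), both equal $\Psi_j(A_j(\hat x))+O(\rho)$. Hence

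$$
\mathbb P\big(H_j(\pi_j)\le a_j(\hat x+s)\big)=\mathbb E\,\Psi_j(A_j(\hat x))+O(\rho).\tag{15}
$$

Second, draw $Z^\circ$ from the law of $Z_{n+j}$, independently of all the data. Then $T^\circ=F_j(V_j(Z^\circ))$ is uniform, so

$$
\mathbb EA_j(\hat x)=\mathbb P\big(H_j(T^\circ)\le a_j\hat x\big).
$$

Let $x^\circ$ be $\hat x$ recomputed with $Z^\circ$ added to the calibration set. This changes $H_l$ by at most $2\delta$ for every good $l$. By (12), $x^\circ=\hat x+O(\rho)$ on $\mathcal E$.

Let $p^\circ$ be the randomized rank (3) of $Z^\circ$ among these $n+1$ points, computed with a fresh uniform variable. It is uniform given their multiset and the stream, so it is independent of $x^\circ$. As in (8), $|p^\circ-H_j(T^\circ)|\le2\delta$ on $\mathcal E_j$. Thus $\mathbb EA_j(\hat x)$ lies between the two numbers $\mathbb P(p^\circ\le a_jx^\circ\pm C\rho)\pm C\rho$. Since $a_jx^\circ\in(0,1)$ on $\mathcal E$,

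$$
\mathbb EA_j(\hat x)=a_j\,\mathbb E\hat x+O(\rho).\tag{16}
$$

On $\mathcal E_j$, (9) and (11) give $|A_j(\hat x)-a_jx^*|\le C\sqrt\rho$. Put $b=\mathbb E\hat x-x^*$. Taylor's theorem, (15) and (16) now give

$$
\mathbb P\big(H_j(\pi_j)\le a_j(\hat x+s)\big)=\Psi_j(a_jx^*)+a_j\Psi_j'(a_jx^*)\,b+O(\rho).\tag{17}
$$

The same proof gives (17) with $\Phi_j$ in place of $\Psi_j$ when the event is intersected with $\{Y_{n+j}>c_j\}$.

Average (17) over $j$ with $s=0$. Since $\hat G(\hat x)=\hat x$, we get $b=G'(x^*)b+O(\rho)$, and so $b=O(\rho)$. Finally, insert the $\Phi_j$ version of (17) into (14) and average over $j$. This gives $\mathrm{TD}_t\ge\mathrm{TD}_t^*-C\rho$. ∎

### A.4 Proof of Theorem 11

**The problems.** Let $\theta\in[q^2/4,q^2/2]$, $Y\in\{0,1\}$ and $c_j=0$. Under $P$, let $X$ be uniform on $[0,\Gamma]$. Let $\mathbb P(Y=0\mid X=x)$ equal $\theta+x/2$ for $x\le1$ and $1/2$ otherwise. The stream is i.i.d. with ratio $w(x)=\Gamma\mathbb 1\{x\le1\}$. The score is $V(x,y)=x+2\Gamma y$.

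Then $a_j=q$ and $\pi_j=\theta X_{n+j}+X_{n+j}^2/4$. For $0\le u\le\theta+1/4$,

$$
\Psi_j(u)=2\big(\sqrt{\theta^2+u}-\theta\big),\qquad\Phi_j(u)=\Psi_j(u)-u.
$$

The function $G$ is concave on $[0,\infty)$, with $x^*=4(q-\theta)$ and $G'(x^*)=q/(2q-\theta)<0.6$. Also $3q^2\le qx^*\le0.16$. Assumption 9 therefore holds with $\beta$ depending only on $q$, and

$$
\mathrm{TD}_t^*=4(q-\theta)(1-q).
$$

**Reduction to estimation.** Consider any rule with output $\mathcal R$. Put $m=|\mathcal R|/t$, and let $\bar X$ be the mean feature of the selected candidates. Let $f=\theta+\bar X/2$ if $\mathcal R\ne\emptyset$, and $f=0$ otherwise. Conditioning on everything the rule observes gives

$$
\mathrm{FDR}_t=\mathbb Ef,\qquad\mathrm{TD}_t=\mathbb E[m(1-f)].
$$

Let $\kappa$ be the Kolmogorov distance between the empirical law of the $t$ test features and the uniform law. The inequality $\mathbb P(\kappa>u)\le2e^{-2tu^2}$ (Massart, 1990) gives $2\mathbb E\kappa\le3/\sqrt t$. The $i$th smallest feature is at least $i/t-\kappa$, so $\bar X\ge m/2-\kappa$. Hence

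$$
m(1-f)\le4(f-\theta)(1-f)\mathbb 1\{\mathcal R\ne\emptyset\}+2\kappa.
$$

Moreover,

$$
(f-\theta)(1-f)\mathbb 1\{\mathcal R\ne\emptyset\}\le(q-\theta)(1-q)+(1+\theta-2q)(f-q)-\tfrac12(f-q)^2.
$$

For $\mathcal R\neq\emptyset$, this follows by expanding the quadratic around $q$. For $\mathcal R=\emptyset$, the right side equals $q^2/2-\theta\ge0$. Since $\mathbb Ef\le q$ and $1+\theta-2q>0$,

$$
\mathrm{TD}_t\le\mathrm{TD}_t^*-2\,\mathbb E(f-q)^2+3/\sqrt t.\tag{18}
$$

Define the estimator $\hat\theta=q-\bar X/2$ if $\mathcal R\ne\emptyset$, and $\hat\theta=0$ otherwise. In both cases, $|\hat\theta-\theta|\le|f-q|$.

**Le Cam's two-point bound.** Take $\theta_0=q^2/4$ and $\theta_1=\theta_0+\eta$, where $\eta=(q^2/4)\sqrt{\Gamma/n}$. Only the labels of calibration points with $x\le1$ carry information about $\theta$. Under $\theta_0$, each such label has conditional variance at least $q^2/5$.

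Bounding each Bernoulli Kullback–Leibler divergence by the $\chi^2$ divergence, the total divergence between the two laws of the observations is at most

$$
\frac n\Gamma\cdot\frac{5\eta^2}{q^2}=\frac{5q^2}{16}.
$$

By Pinsker's inequality, their total variation distance is below $1/2$. For one of the two parameters, therefore, $\mathbb P(|\hat\theta-\theta|\ge\eta/2)\ge1/4$. For that parameter,

$$
2\,\mathbb E(f-q)^2\ge\frac{\eta^2}8=\frac{q^4\Gamma}{128\,n}.
$$

Substituting into (18) completes the proof. ∎
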